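# Exact, Linearized and Prediction-Correction Alternating Direction Methods Have the Same Order of Convergence, Problem by Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Four methods for convex nonlinear semidefinite programming are compared on one and the same problem: the alternating direction method with exact subproblems, its linearization, a prediction-correction version, and the proximal method of multipliers. The problem need only have a KKT point and an objective with Lipschitz gradient. The penalties are fixed and in the same proportions, and iteration counts are worst cases over a ball of starting points. We prove that the numbers of iterations needed to halve the distance to the solution set agree up to constant factors in the count and in the radius. These factors depend only on dimensionless parameters of the methods. Power-law rates have the same exponent for all four methods. The results extend to a class of hybrid proximal extragradient methods with steps bounded above and below. Changing all penalties by a factor $\tau\ge1$ costs at most a factor $O(\tau)$, and this is sharp. Changing their proportions can square the count.

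**Key Words.** Alternating direction method, Convex semidefinite programming, Prediction-correction method, Penalty parameter, Rate of convergence

## 1 Introduction

Semidefinite programs with convex nonlinear data are often too large for second-order methods, and splitting methods are the usual alternative. There are many of these. They differ in whether subproblems are solved or linearized, whether a correction follows, how its length is computed, and how the penalties are set. Their convergence theorems say little about which of these choices affects the speed on a given problem.

Zhang, Ang and Sun [21] replaced the subproblems of the alternating direction method by single projections, on the grounds that exact solutions do not seem worth their cost. They added a correction with an optimized step length, in the manner of He, Liao and Qian [9], and chose the penalty by experiment. In this paper we determine how much each of these decisions can matter, on every problem separately.

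We denote by $\mathbb S^n$ the symmetric matrices of order $n$ with the trace inner product, by $\mathbb S^n_+$ the positive semidefinite cone, and by $\Pi$ a metric projection. The problem is

$$\min\ c_0(X)\quad\text{s.t. } X\succeq0,\ \ c_i(X)\le0,\ i=1,\dots,m, \tag{1}$$

where all $c_i$ are convex and continuously differentiable and $\nabla c_0$ is $L$-Lipschitz.

Worst-case rates over all convex problems are well understood; see Monteiro and Svaiter [15] and Davis and Yin [5]. So is the effect of the penalty on the class of smooth strongly convex problems [16]. Rates on an individual problem usually come from an error bound. Linear rates were obtained by Han, Sun and Zhang [7] and, under strict complementarity, by Kang, Jiang and Yang [11]. Borwein, Li and Tam [3] derived sublinear rates from Hölder error bounds. Recently Jiang [10] showed that uniform local linear convergence of a primal-dual method for semidefinite programs is equivalent to several such bounds.

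Error bounds give the closest earlier way of comparing two methods on one problem, but the comparison loses a square. If an averaged iteration halves the error in $\kappa$ steps, an error bound holds with constant $2\kappa$. This guarantees halving only in $O(\kappa^2)$ steps; see the proof of [10, Theorem 4.1]. Likewise, a rate $k^{-q}$ gives the Hölder exponent $q/(1+q)$, from which [3] recovers only $k^{-q/2}$. Other comparisons are identities between algorithms [6], or require smooth data and small steps [14], or square summable steps [1].

Our comparison has no such loss, and it needs no error bound, strict complementarity or strong convexity. Write the penalties as $\beta_i=\beta w_i$ with $\sum_iw_i=1$, assume that a KKT point exists, and take worst cases over a ball of starting points.

1. For fixed $\beta$ and $w$, the four methods have the same halving count up to constants, and the same power-law exponent. The constants depend only on dimensionless step parameters. They can be taken to be absolute when $\beta\ge L$.
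2. Changing $\beta$ by a factor $\tau$ multiplies the halving count by at most $O(\tau)$, with a corresponding change of the ball. This order is attained.
3. A bounded change of $w$ can square the halving count, already for $n=2$ and $m=3$.

We use the hybrid proximal extragradient inequality of Solodov and Svaiter [18], which was applied to the alternating direction method in [15]. The new step is to show that every sequence satisfying this inequality stays near any approximate trajectory of small cost. This estimate is related to Kobayashi's inequality [13] and to Haraux's comparison of damped and undamped linear systems [8]. Convexity then lets us rescale an approximate trajectory from one penalty to another.

Section 2 states the methods and a property that they share. The comparison theorems are proved in Section 3. Section 4 gives examples showing their sharpness, and Section 5 concludes.

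## 2 The Algorithms

### 2.1. Review of Four Methods

Let $\Omega_i=\{Y:c_i(Y)\le0\}$ and $\Omega=\Omega_1\times\dots\times\Omega_m$. Fix positive weights $w_i$ with sum one, and give $(\mathbb S^n)^m$ the inner product $\sum_iw_i\langle y_i,y_i'\rangle$. Both this norm and the Frobenius norm are written $|\cdot|$. The map $Kx=(x,\dots,x)$ satisfies $K^*K=I$.

Let $f$ be $c_0$ plus the indicator of $\mathbb S^n_+$, and let $g$ be the support function of $\Omega$. Problem (1) leads to

$$\min_x\max_\mu\ f(x)+\langle Kx,\mu\rangle-g(\mu). \tag{2}$$

The multipliers of [21] are $\lambda_i=-w_i\mu_i$, and the saddle points of (2) are the KKT points used there.

**Assumption 2.1.** *The set $Z$ of saddle points of (2) is nonempty.*

The set $Z$ is then a product of two closed convex sets.

From a state $W=(x,y,\mu)$, a prediction $\widetilde W=(\tilde x,\tilde y,\tilde\mu)$ is computed by one of

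$$\tilde x=\arg\min_{x'}\ f(x')+\langle\mu,Kx'\rangle+\tfrac\beta2|Kx'-y|^2, \tag{3}$$

$$\tilde x=\Pi_{\mathbb S^n_+}\big[x-\alpha\big(\nabla c_0(x)+K^*\mu+\beta(x-K^*y)\big)\big], \tag{4}$$

followed by

$$\tilde y=\Pi_\Omega[K\tilde x+\mu/\beta],\qquad \tilde\mu=\mu+\beta(K\tilde x-\tilde y). \tag{5}$$

In (4) we require $\rho:=1/\alpha-\beta>0$ and, as in [21], $L\le\eta\rho$ for some $\eta\in(0,1)$. We write $W-\widetilde W=(\Delta x,\Delta y,\Delta\mu)$ and denote the next state by $W^+$. A starting point $(x,\mu)$ is completed by $y=Kx$.

**Algorithm 2.2. The exact method.** *Use (3) and (5), and set $W^+=\widetilde W$.*

**Algorithm 2.3. The linearized method.** *Use (4) and (5), and set $W^+=\widetilde W$.*

**Algorithm 2.4. The prediction-correction method.** *Use (4) and (5). Let*

$$D=(D_x,\Delta y,\Delta\mu),\qquad D_x=\alpha\big(\rho\Delta x-\nabla c_0(x)+\nabla c_0(\tilde x)\big),$$

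$$\varphi=\alpha^{-1}\langle D_x,\Delta x\rangle+\beta|\Delta y|^2+\langle\Delta y,\Delta\mu\rangle+\beta^{-1}|\Delta\mu|^2 .$$

*Choose any $\nu_k\in[\nu_0,2-\nu_0]$, where $\nu_0\in(0,1]$ is fixed, and set*

$$\gamma=\frac{\nu_k\varphi}{\alpha^{-1}|D_x|^2+\beta|\Delta y|^2+\beta^{-1}|\Delta\mu|^2},\qquad W^+=\Pi_{\mathbb S^n_+\times\Omega\times(\mathbb S^n)^m}[W-\gamma D].$$

*If $D=0$, take $\gamma=1$.*

**Algorithm 2.5. The proximal method of multipliers [17].** *Let $(x^+,y^+)$ minimize*

$$f(x')+\langle\mu,Kx'-y'\rangle+\tfrac\beta2|Kx'-y'|^2+\tfrac\beta2|x'-x|^2$$

*jointly over $x'$ and $y'\in\Omega$. Set $\mu^+=\mu+\beta(Kx^+-y^+)$.*

Convergence of Algorithm 2.3, which was left open in [21], is now known [4, 19].

**Remark.** The step length in [21] uses a constant factor $\nu$ and omits $\langle\Delta y,\Delta\mu\rangle$ from $\varphi$. The omission rests on inequality (21) of that paper. That inequality uses that $\mu$ is normal to $\Omega$ at $y$, which the correction does not preserve. We therefore keep the term, as Ye and Yuan [20] do. The rule of [21] amounts to a choice $\nu_k\in[2\nu/3,2\nu]$, so it is covered when $\nu<1$. We make no claim about it for $\nu\ge1$.

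### 2.2. A Common Description

Except in statements about Algorithms 2.2–2.5, $f$ and $g$ may now be any closed proper convex functions on Hilbert spaces, and $K$ any bounded linear map.

For $\theta>0$, let $H_\theta$ be the space of pairs $z=(x,\mu)$ with $\|z\|^2=\theta|x|^2+\theta^{-1}|\mu|^2$. For $\varepsilon\ge0$, let $T_\varepsilon(z)$ consist of the vectors

$$\big(\theta^{-1}(\xi+K^*\mu),\ \theta(\zeta-Kx)\big)$$

such that

$$f(x)+f^*(\xi)+g(\mu)+g^*(\zeta)-\langle x,\xi\rangle-\langle\mu,\zeta\rangle\le\varepsilon. \tag{6}$$

We call the left side of (6) the *gap*. The operator $T_0$ is maximal monotone on $H_\theta$ and has zero set $Z$. Its resolvent $J=(I+T_0)^{-1}$ is everywhere defined and nonexpansive [2]. Put $r(z)=\|z-Jz\|$.

**Lemma 2.6.** *If $v\in T_\varepsilon(p)$, $v'\in T_{\varepsilon'}(p')$ and $z\in H_\theta$, then*

$$\langle v-v',p-p'\rangle\ge-\varepsilon-\varepsilon', \tag{7}$$

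$$r(z)^2\le\|v\|^2+\|z-p\|^2+2\varepsilon. \tag{8}$$

*In particular, $r(z)\le\operatorname{dist}(z,Z)$.*

**Proof.** The terms containing $K$ cancel in (7). Add the two inequalities (6) and apply the Fenchel–Young inequality to the four mixed products. This proves (7).

For (8), take $p'=Jz$, $v'=z-Jz$ and $\varepsilon'=0$. Then (7) reads

$$\|v'\|^2\le\varepsilon+\langle v,p-z\rangle+\langle v',v-(p-z)\rangle .$$

Bounding the last product by $\frac12\|v'\|^2+\frac12\|v-(p-z)\|^2$ gives (8). $\square$

The state of a method may contain more than a point of $H_\theta$. We therefore let it lie in a Hilbert space containing $H_\theta$ as a closed subspace, and write $P$ for the orthogonal projection onto $H_\theta$.

**Definition 2.7.** *Let $0\le\sigma<1\le\Gamma$. A sequence $\{W^k\}$ with $W^0=z\in H_\theta$ is an* admissible run *with penalty $\theta$, started at $z$, if for each $k\ge1$ there are $\tilde z^k\in H_\theta$, $h_k\in[1/\Gamma,\Gamma]$ and $\varepsilon_k\ge0$ with*

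$$v^k:=\frac{P(W^k-W^{k+1})}{h_k}\in T_{\varepsilon_k}(\tilde z^k),\qquad \|W^{k+1}-\tilde z^k\|^2+2h_k\varepsilon_k\le\sigma^2\|W^k-\tilde z^k\|^2, \tag{9}$$

*and if*

$$\|W^1-z\|\le\Gamma r(z). \tag{10}$$

*An* admissible method *assigns to each $z$ a nonempty set of such runs, all with the same $\theta,\sigma,\Gamma$.*

Put $\delta_k=\|W^k-\tilde z^k\|$. It follows from (9) that

$$\|W^k-W^{k+1}\|\le2\delta_k,\quad \|v^k\|\le2\Gamma\delta_k,\quad 2\varepsilon_k\le\Gamma\delta_k^2,\quad \|W^k-PW^k\|\le\delta_k. \tag{11}$$

For $z^*\in Z$, expanding both squares about $\tilde z^k$ gives

$$\|W^k-z^*\|^2-\|W^{k+1}-z^*\|^2\ge(1-\sigma^2)\delta_k^2+2h_ks_k, \tag{12}$$

where $s_k=\varepsilon_k+\langle v^k,\tilde z^k-z^*\rangle$ is nonnegative by (7). Hence $\|W^k-z^*\|$ and $\operatorname{dist}(W^k,Z)$ are nonincreasing for $k\ge1$.

**Proposition 2.8.** *Algorithms 2.2–2.5 are admissible, with penalties*

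$$\theta=\beta,\qquad \sqrt{\beta/\alpha},\qquad \sqrt{\beta/\alpha+\beta^2},\qquad \beta,$$

*respectively. Their constants $\sigma,\Gamma$ depend only on $\alpha\beta$, $\eta$ and $\nu_0$.*

**Proof.** The optimality conditions of Algorithm 2.5 say that $z^+=Jz$ with $\theta=\beta$. It is thus admissible with $\sigma=0$ and $\Gamma=1$.

For Algorithms 2.2, 2.3 and 2.4, let $\pi=0$, $\rho$ and $1/\alpha$, respectively. Put $a=\pi+\beta$, $\theta=\sqrt{a\beta}$ and

$$|W|_G^2=\pi|x|^2+\beta|y|^2+\beta^{-1}|\mu|^2,\qquad \|W\|^2=(\beta/\theta)|W|_G^2 .$$

When $\pi=0$, the variable $x$ is omitted from the state. The map $(x,\mu)\mapsto(x,Kx,\mu)$ embeds $H_\theta$ isometrically, and

$$P(x,y,\mu)=\big(a^{-1}(\pi x+\beta K^*y),\ \mu\big).$$

With $h=\gamma\beta/\theta$, condition (9) asks for $\tilde z=(\tilde z_1,\tilde z_2)$, $\xi$ and $\zeta$ with gap at most $\varepsilon$ and

$$\begin{gathered}P(W-W^+)=\gamma\big(a^{-1}(\xi+K^*\tilde z_2),\ \beta(\zeta-K\tilde z_1)\big),\\ |W^+-\tilde z|_G^2+2\gamma\varepsilon\le\sigma^2|W-\tilde z|_G^2 .\end{gathered} \tag{13}$$

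We always take $\zeta=\tilde y$. By (5), $\tilde y\in\partial g(\tilde\mu)$ and $\beta(\tilde y-K\tilde x)=\Delta\mu$. By (4),

$$\xi_0:=\rho\Delta x+\beta K^*\Delta y-K^*\tilde\mu\in\nabla c_0(x)+N_{\mathbb S^n_+}(\tilde x), \tag{14}$$

where $N_{\mathbb S^n_+}$ is the normal cone. For (3), the same inclusion holds with $\rho=0$ and with $\nabla c_0(\tilde x)$ on the right. The point $z^\circ=(\tilde x,\tilde\mu)$ satisfies

$$|W-z^\circ|_G^2=\pi|\Delta x|^2+\beta|\Delta y+\Delta\mu/\beta|^2+\beta^{-1}|\Delta\mu|^2 .$$

*Algorithms 2.2 and 2.3.* Take $\gamma=1$, $\tilde z=z^\circ$ and $\xi=\xi_0$. The gap is zero for the first algorithm, and at most $\varepsilon=L|\Delta x|^2/2$ for the second. The first line of (13) holds.

After the first iteration $y\in\partial g(\mu)$, so $\langle\Delta y,\Delta\mu\rangle\ge0$. Therefore

$$|W-\tilde z|_G^2\ge\pi|\Delta x|^2+2\beta^{-1}|\Delta\mu|^2,\qquad |W^+-\tilde z|_G^2=\beta^{-1}|\Delta\mu|^2 .$$

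The second line of (13) follows with $\sigma^2=\max\{\eta,1/2\}$.

*Algorithm 2.4.* We have $\varphi=\langle D,W-z^\circ\rangle_G$. Since $L\le\eta\rho$, each of $\varphi$, $|D|_G^2$ and $|W-z^\circ|_G^2$ lies between two positive multiples of $|W-\widetilde W|_G^2$. These multiples depend only on $\alpha\beta$ and $\eta$. Thus $\gamma$ is bounded above and below.

Write $W-\gamma D=W^++u$ with $u=(u_x,u_y,0)$. Then $u_x$ is normal to $\mathbb S^n_+$ at $x^+$, and $u_y$ is normal to $\Omega$ at $y^+$. Take

$$\tilde z=\Big(\tilde x,\ \tilde\mu+\frac\beta\gamma u_y\Big),\qquad \xi=\xi_0-\nabla c_0(x)+\nabla c_0(\tilde x)+\frac{u_x}{\alpha\gamma}.$$

The first line of (13) follows by substitution. By (14), the gap would be zero without the terms in $u$. With them it is at most

$$\varepsilon=\frac{\langle u_x,x^+-\tilde x\rangle}{\alpha\gamma}+\frac\beta\gamma\langle u_y,y^+-\tilde y\rangle=\gamma^{-1}\langle u,W^+-\widetilde W\rangle_G ,$$

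because $\operatorname{dom}f=\mathbb S^n_+$ and $g$ is sublinear.

Replacing $z^\circ$ by $\tilde z$ in $|W^+-z^\circ|_G^2-|W-z^\circ|_G^2$ adds $2\langle\Delta\mu,u_y\rangle=2\langle u,\widetilde W-z^\circ\rangle_G$. Hence

$$\begin{aligned}|W^+-\tilde z|_G^2+2\gamma\varepsilon-|W-\tilde z|_G^2&=|W^+-z^\circ|_G^2+2\langle u,W^+-z^\circ\rangle_G-|W-z^\circ|_G^2\\&=|W-\gamma D-z^\circ|_G^2-|W-z^\circ|_G^2-|u|_G^2\\&=-\nu_k(2-\nu_k)\varphi^2/|D|_G^2-|u|_G^2 .\end{aligned}$$

Since $|W-\tilde z|_G\le|W-z^\circ|_G+|u|_G/\gamma$, the last expression is at most $-c|W-\tilde z|_G^2$ for a constant $c>0$. This proves (13). The case $D=0$ is trivial.

*The first step.* After dividing $c_0$ and $\mu$ by $\beta$, we may assume $\beta=1$. Let $(x',\mu')=Jz$ and $r=r(z)$. Then $|x-x'|+|\mu-\mu'|=O(r)$, and the definition of $J$ gives

$$x'=\operatorname{prox}_f(x'-K^*\mu'+O(r))=\Pi_{\mathbb S^n_+}[x'-\alpha(\nabla c_0(x')+K^*\mu')+O(r)],$$

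$$\mu'=\operatorname{prox}_g(\mu'+Kx'+O(r)).$$

As $y=Kx$, the point $\tilde x$ is $\operatorname{prox}_f(x-K^*\mu)$ or $\Pi_{\mathbb S^n_+}[x-\alpha(\nabla c_0(x)+K^*\mu)]$, and $\tilde\mu=\operatorname{prox}_g(\mu+K\tilde x)$. Proximal maps are nonexpansive and $\alpha L\le1$. So $\Delta x$, $\Delta\mu$ and $\Delta y=K\Delta x-\Delta\mu$ are all $O(r)$.

This proves (10) for Algorithms 2.2 and 2.3. For Algorithm 2.4, use in addition $|W^+-\widetilde W|_G\le|W-\gamma D-\widetilde W|_G$. $\square$

## 3 Convergence Analysis

In this section $C$ and $c$ are positive constants that depend only on $\sigma$ and $\Gamma$. Their values may change from line to line.

A *path* is a continuous piecewise affine curve $p(t)$ in $H_\theta$, together with piecewise constant $\tilde p(t)\in H_\theta$ and $\varepsilon(t)\ge0$, such that the right derivative satisfies $-\dot p(t)\in T_{\varepsilon(t)}(\tilde p(t))$. Its *cost* at time $t$ is

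$$e(t)=\|\dot p(t)\|^2+\|p(t)-\tilde p(t)\|^2+2\varepsilon(t).$$

By (8), $r(p(t))^2\le e(t)$. Two paths will be used repeatedly.

- The *polygon of a run* goes from $PW^k$ to $PW^{k+1}$ in time $h_k$, with $\tilde p=\tilde z^k$. By (11), its cost on this segment is at most $6\Gamma^2\delta_k^2$.
- The *proximal polygon* from $z$ goes from $J^iz$ to $J^{i+1}z$ in unit time, with $\tilde p=J^{i+1}z$. Since $J$ is nonexpansive, its cost is at most $2r(z)^2$.

**Theorem 3.1.** *Suppose that (9) holds for $j\le k<l$, and put $t_k=h_j+\dots+h_{k-1}$. Then every path on $[0,t_l]$ satisfies*

$$\|W^l-p(t_l)\|^2+\frac{1-\sigma^2}2\sum_{k=j}^{l-1}\delta_k^2\le\|W^j-p(0)\|^2+\Big(1+\frac{18\Gamma^3}{1-\sigma^2}\Big)\int_0^{t_l}e(t)\,dt. \tag{15}$$

**Proof.** Let $W(t)$ interpolate the iterates linearly at the times $t_k$. On $(t_k,t_{k+1})$ we have $P\dot W=-v^k$, $\|\dot W\|\le2\Gamma\delta_k$ and $\|W-\tilde z^k\|\le\delta_k$. Write

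$$W-p=(W-\tilde z^k)+(\tilde z^k-\tilde p)+(\tilde p-p).$$

The middle term lies in $H_\theta$. Hence (7) gives $\langle\dot W-\dot p,\tilde z^k-\tilde p\rangle\le\varepsilon_k+\varepsilon(t)$, and so

$$\begin{aligned}\frac d{dt}\|W-p\|^2&\le\frac d{dt}\|W-\tilde z^k\|^2+2\varepsilon_k+2\varepsilon+2\delta_k\|\dot p\|+(4\Gamma\delta_k+2\|\dot p\|)\|p-\tilde p\|\\&\le\frac d{dt}\|W-\tilde z^k\|^2+2\varepsilon_k+6\Gamma\delta_k\sqrt e+e .\end{aligned}$$

By (9), the first two terms on the right have integral at most $-(1-\sigma^2)\delta_k^2$ over the interval. Moreover,

$$6\Gamma\delta_k\sqrt e\le\frac{(1-\sigma^2)\delta_k^2}{2h_k}+\frac{18\Gamma^3}{1-\sigma^2}\,e .$$

Integrating and summing over $k$ gives (15). $\square$

The constant in (15) does not grow with the number of steps, and the steps of the run do not appear on the right. A run that makes little progress has a cheap polygon, by (12). Any other run from the same point must then follow it. The next theorem carries out this argument for two different penalties.

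Given $\theta$ and $\theta'$, let $\tau=\max\{\theta/\theta',\theta'/\theta\}$. Primes mark quantities that belong to $\theta'$. Define

$$S(x,\mu)=(b_1x,b_2\mu),\qquad (b_1,b_2)=\begin{cases}(1,1/\tau),&\theta'\le\theta,\\(1/\tau,1),&\theta'>\theta.\end{cases}$$

Then $\|Sz\|'=\|z\|/\sqrt\tau$.

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\{W^k\}$ be an admissible run with penalty $\theta$. Fix $j\ge1$, let $z^*$ be the point of $Z$ nearest to $W^j$, and put*

$$d=\|W^j-z^*\|,\qquad \hat z=z^*+S(PW^j-z^*).$$

*Suppose that some admissible run $\{V^i\}$ with penalty $\theta'$, started at $\hat z$, satisfies $\operatorname{dist}'(V^N,Z)\le d/(2\sqrt\tau)$ for some $N\ge1$. Then*

$$\operatorname{dist}(W^{j+M},Z)\le(1-c/\tau)\,d,\qquad M=\lceil\Gamma^2N\rceil .$$

**Proof.** Write $z^*=(x^*,\mu^*)$, and replace $f$ and $g$ by

$$f(x^*+\cdot)-f(x^*)+\langle K^*\mu^*,\cdot\rangle,\qquad g(\mu^*+\cdot)-g(\mu^*)-\langle Kx^*,\cdot\rangle .$$

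This only translates $T_\varepsilon$. We may therefore assume that $z^*=0$ and that $f,f^*,g,g^*$ are nonnegative and vanish at zero. By (12),

$$\sum_{k=j}^{j+M-1}\big((1-\sigma^2)\delta_k^2+2h_ks_k\big)\le\Lambda:=d^2-\|W^{j+M}\|^2 . \tag{16}$$

Let $c_1\in(0,1)$ be a constant to be chosen. If $\Lambda\ge c_1d^2/\tau$, the conclusion follows. Assume from now on that $\Lambda<c_1d^2/\tau$.

*Rescaling the polygon.* Let $\tilde z^k=(x,\mu)$, and let $\xi,\zeta$ represent $v^k$ as in (6). Since $\langle v^k,\tilde z^k\rangle=\langle x,\xi\rangle+\langle\mu,\zeta\rangle$, we have

$$f(x)+f^*(\xi)+g(\mu)+g^*(\zeta)\le s_k .$$

At the point $S\tilde z^k$, use $b_2\xi$ and $b_1\zeta$ in place of $\xi$ and $\zeta$. By convexity, none of the four functions increases when its argument is multiplied by a number in $[0,1]$. The new gap is thus

$$f(b_1x)+f^*(b_2\xi)+g(b_2\mu)+g^*(b_1\zeta)-b_1b_2(s_k-\varepsilon_k)\le s_k+\varepsilon_k .$$

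The corresponding vector is

$$\big(b_2(\xi+K^*\mu)/\theta',\ \theta'b_1(\zeta-Kx)\big)=Sv^k .$$

Hence $Sv^k\in T'_{s_k+\varepsilon_k}(S\tilde z^k)$.

It follows that the image $p$ under $S$ of the polygon of $W^j,\dots,W^{j+M}$ is a path in $H_{\theta'}$. It starts at $\hat z$ and lasts for a time of at least $M/\Gamma\ge\Gamma N$. Its cost on the $k$th segment is at most $C(\delta_k^2+s_k)$. By (16),

$$\int e(t)\,dt\le C\Lambda,\qquad r'(\hat z)^2\le e(0)\le C\Lambda .$$

*Comparing the runs.* Apply Theorem 3.1 to $V^1,\dots,V^N$ and $p$, and use (10). This gives a time $t\le\Gamma(N-1)$ with $\|V^N-p(t)\|'\le C\sqrt\Lambda$.

Let $z^\dagger\in Z$ be nearest to $V^N$, and let $k<j+M$ be the index of the segment that contains $t$. By (11), $\|W^k-S^{-1}p(t)\|\le3\delta_k$. Therefore

$$\|W^k-S^{-1}z^\dagger\|\le3\delta_k+\sqrt\tau\,\|p(t)-z^\dagger\|'\le\frac d2+C\sqrt{\tau\Lambda}\le\frac{3d}4,$$

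if $c_1$ is small enough.

The set $Z$ is a product of two convex sets containing zero, so $\tau^{-1}S^{-1}z^\dagger\in Z$. Since $\|W^k\|\le d$,

$$\operatorname{dist}(W^k,Z)\le\Big(1-\frac1\tau\Big)\|W^k\|+\frac1\tau\|W^k-S^{-1}z^\dagger\|\le\Big(1-\frac1{4\tau}\Big)d .$$

The distance does not increase afterwards. $\square$

We now pass to iteration counts. Fix $\bar z\in Z$ and $R>0$. For a method $\mathcal A$, consider all its runs started at points $z$ with $\|z-\bar z\|\le R$. Measuring in the norm of $\mathcal A$, define:

- $E_{\mathcal A}(k,R)$, the supremum of $\operatorname{dist}(W^k,Z)$ over these runs;
- $N_{\mathcal A}(\delta,R)$, the least $k\ge1$ with $E_{\mathcal A}(k,R)\le\delta$;
- the *halving count* $\kappa_{\mathcal A}(R)$, the least $k\ge1$ such that all these runs satisfy $\operatorname{dist}(W^k,Z)\le\frac12\operatorname{dist}(z,Z)$.

A count is infinite if no such $k$ exists. Our main result compares these counts.

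**Theorem 3.3.** *Let Assumption 2.1 hold. Let $\mathcal A$ and $\mathcal B$ be admissible methods for the same problem (2), with constants $\sigma,\Gamma$ and penalties $\theta,\theta'$. There is a constant $C=C(\sigma,\Gamma)$ such that, for $0<\delta\le R$ and $R'=C\sqrt\tau R$,*

$$\kappa_{\mathcal A}(R)\le C\tau\,\kappa_{\mathcal B}(R'), \tag{17}$$

$$N_{\mathcal A}(C\sqrt\tau\,\delta,R)\le C\tau\sum_{i=0}^{I}N_{\mathcal B}(2^i\delta,R'),\qquad I=\lfloor\log_2(R/\delta)\rfloor . \tag{18}$$

**Proof.** Consider a run of $\mathcal A$ started at $z$ with $\|z-\bar z\|\le R$. By (10), (12) and Lemma 2.6, for all $j\ge1$,

$$\operatorname{dist}(W^j,Z)\le(1+\Gamma)\operatorname{dist}(z,Z),\qquad \|W^j-\bar z\|\le(1+\Gamma)R .$$

In Theorem 3.2, $z^*$ is the componentwise projection of $PW^j$ onto $Z$. Each component of $\hat z$ lies on the segment between the corresponding components of $PW^j$ and $z^*$. Hence $\|\hat z-\bar z\|\le\|PW^j-\bar z\|$, and

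$$\|\hat z-\bar z\|'\le(1+\Gamma)\sqrt\tau R\le R'.$$

Also $\operatorname{dist}'(\hat z,Z)\le d/\sqrt\tau$.

Theorem 3.2 therefore applies at every $j$ with $N=\kappa_{\mathcal B}(R')$. Each block of $\lceil\Gamma^2N\rceil$ iterations multiplies the distance by at most $1-c/\tau$. After $C\tau$ blocks the product is below $1/(2+2\Gamma)$. This proves (17).

Whenever $d\ge2^{i+1}\sqrt\tau\delta$, Theorem 3.2 also applies with $N=N_{\mathcal B}(2^i\delta,R')$. Initially $d\le(1+\Gamma)2^{I+1}\delta$. For $i=I,I-1,\dots,0$ in turn, $C\tau$ blocks bring the distance below $2^{i+1}\sqrt\tau\delta$. Summing their lengths gives (18). $\square$

The roles of $\mathcal A$ and $\mathcal B$ can be exchanged. The change of radius in (17) disappears in the local limit $R\to0$ and in the global limit $R\to\infty$. The proof also shows that a finite halving count for $\mathcal B$ gives linear convergence of $\mathcal A$, with factor at most $1-c/(\tau\kappa_{\mathcal B}(R'))$ per iteration.

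**Corollary 3.4.** *Let Assumption 2.1 hold.*

*(a) Any two of Algorithms 2.2–2.5 with the same $\beta$ and $w$ satisfy (17) and (18), with factors that depend only on $\alpha\beta$, $\eta$ and $\nu_0$. If $\beta\ge L$, the choice $\alpha=1/(3\beta)$, $\eta=1/2$, $\nu_k=1$ makes these factors absolute.*

*(b) Let $q>0$. If one admissible method has $E(k,R)=O(k^{-q})$ for every $R$, then so does every admissible method for the same problem (2). The same holds with $\Theta(k^{-q})$ in place of $O(k^{-q})$.*

**Proof.** Part (a) follows from Proposition 2.8, because $\theta/\beta$ depends only on $\alpha\beta$.

In (b), the hypothesis on $\mathcal B$ says that $N_{\mathcal B}(\delta,R')=O(\delta^{-1/q})$. The sum in (18) is then dominated by a geometric series, so $N_{\mathcal A}(\delta,R)=O(\delta^{-1/q})$.

Suppose that $\mathcal B$ also satisfies the matching lower bound. Exchange the methods in (18). Bound the first $\ell$ terms of the sum by $N_{\mathcal A}(\delta,R)$, and the others by the estimate just proved. For small $\delta$ this gives

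$$a_1\delta^{-1/q}\le\ell N_{\mathcal A}(\delta,R)+a_2\,2^{-\ell/q}\delta^{-1/q},$$

with $a_1,a_2>0$ independent of $\ell$ and $\delta$. A large fixed $\ell$ yields the lower bound for $\mathcal A$. $\square$

The distance to $Z$ cannot be observed. By (9) and (11), the computable number $\delta_k$ bounds the KKT residual at $\tilde z^k$, so it can serve as a stopping test. Let $N^{\rm res}_{\mathcal A}(\delta,R)$ be the least $l$ such that every run considered above has $\min_{1\le k\le l}\delta_k\le\delta$.

**Theorem 3.5.** *In Theorem 3.3, suppose that $\theta=\theta'$. Then*

$$N^{\rm res}_{\mathcal A}(C\delta,R)\le C\sum_{i=0}^IN^{\rm res}_{\mathcal B}(2^i\delta,CR).$$

**Proof.** Let $W^j$, $j\ge1$, be an iterate of $\mathcal A$, and put $z=PW^j$. Then $r(z)\le C\delta_j$ and $\|z-\bar z\|\le CR$. Take a run $\{V^k\}$ of $\mathcal B$ started at $z$. It has $\delta'_N\le2^i\delta$ for some $N\le N^{\rm res}_{\mathcal B}(2^i\delta,CR)$.

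Applying Theorem 3.1 to this run and the proximal polygon from $z$ gives

$$\sum_{k=1}^{N-1}(\delta'_k)^2\le CN\delta_j^2 .$$

Now follow the polygon of $V^1,\dots,V^N$, and continue along the proximal polygon from $PV^N$. The cost on the second part is at most $C(2^i\delta)^2$. This path starts within $C\delta_j$ of $W^j$. Applying Theorem 3.1 to it and the run of $\mathcal A$ gives, for all $l\ge1$,

$$\sum_{k=j}^{j+l-1}\delta_k^2\le CN\delta_j^2+Cl(2^i\delta)^2 .$$

Take for $l$ a large constant multiple of $N$. Then some $k\in[j,j+l)$ has $\delta_k\le\delta_j/4+C_1 2^i\delta$, with $C_1=C_1(\sigma,\Gamma)$.

By (12), we can choose $C_2\ge2C_1$ with $\delta_1\le C_2R\le C_22^{I+1}\delta$. The preceding estimate passes from $\delta_j\le C_22^{i+1}\delta$ to $\delta_k\le C_22^i\delta$. Apply it for $i=I,\dots,0$. $\square$

**Remark.** If (9) also holds for $k=0$, then (10) follows, with a larger $\Gamma$, from Theorem 3.1 and the proximal polygon. So the theorems cover every hybrid proximal extragradient method in $H_\theta$ with $\sigma<1$, errors of the form (6), and steps bounded above and below.

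Definition 2.7 does not restrict how the steps and errors are selected. The method $\mathcal B$ may even choose them with knowledge of the solution. Finally, when $\tau=1$ and all $\varepsilon_k=0$, the proofs use only the maximal monotonicity of $T_0$. In that case they apply to general monotone inclusions.

## 4 Examples on the Choice of the Penalty Parameters

The first example shows that the factor $\tau$ in (17) has the right order.

**Example 4.1.** Let $n=m=1$, $c_0(x)=(x-1)^2/2$ and $\Omega_1=\mathbb R$. Algorithm 2.5 gives

$$\mu^+=0,\qquad x^+=\max\Big\{0,\ 1+\frac{\beta}{1+\beta}(x-1)\Big\}.$$

For every $R$, its halving count is $\lceil\log2/\log(1+1/\beta)\rceil$. This equals $1$ for $\beta=1$ and is of order $\tau$ for $\beta=\tau$.

The second example shows that the sum in (18) cannot be replaced by its largest term.

**Example 4.2.** Take instead $c_0(x)=x$ and $\beta=1$. Algorithm 2.5 reaches $Z$ in at most $\lceil R\rceil$ steps. The iteration $z^+=(z+Jz)/2$ is admissible with $\sigma=1/2$ and $\Gamma=2$. It only halves $\mu$ at each step, so it has $N(\delta,R)\ge\log_2(R/\delta)$.

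So far the weights $w$ have been fixed, since they are part of problem (2). The next result shows that this is necessary.

**Proposition 4.3.** *There are problems (1) with $n=2$ and $m=3$, indexed by small $\omega>0$, with the following property. Let $\beta=1$, $\alpha=1/3$, $\eta=1/2$ and $\nu_k=1$, and fix a sufficiently small $R$. Then each of Algorithms 2.2–2.5 has*

$$\kappa(R)\ge c\,\omega^{-2}\ \text{ for } w=(\tfrac13,\tfrac13,\tfrac13),\qquad \kappa(R)\le C\omega^{-1}\ \text{ for } w=(\tfrac12,\tfrac14,\tfrac14).$$

**Proof.** Let $x\in\mathbb R^3$ be the coordinates of $X-I$ in an orthonormal basis of $\mathbb S^2$. Put

$$c_0=\tfrac\omega2(x_1-x_2)^2,\qquad c_i=\langle a_i,x\rangle^2,$$

$$a_1=(\omega,0,-1),\qquad a_2=(0,\omega,-1),\qquad a_3=(0,0,-1).$$

The $a_i$ are independent, so the only saddle point is $x=0$, $\mu=0$. By Theorem 3.3 it suffices to treat Algorithm 2.5 with $R<1$. The constraint $X\succeq0$ is then inactive.

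The components of $\mu_i$ orthogonal to $a_i$ vanish after one step and affect nothing else. Write $\mu_i=u_ia_i/w_i$. The iteration on $\mathbb R^6$ is $(I+A_\omega)^{-1}$, where

$$A_\omega(x,u)=\Big(\nabla c_0(x)+\sum_iu_ia_i,\ \ \big(-w_i\langle a_i,x\rangle/|a_i|^2\big)_{i=1}^3\Big).$$

*Equal weights.* The subspace $x_1=x_2$, $u_1=u_2$ is invariant. On it $\nabla c_0=0$, so $A_\omega$ is skew-adjoint there. Start from a point $z$ with $u=0$ and $x$ a small multiple of $(1,1,0)$. Then

$$\|z^k\|^2-\|z^{k+1}\|^2=\|z^k-z^{k+1}\|^2\le r(z)^2\le\|A_\omega z\|^2\le C\omega^2\|z\|^2 .$$

Halving $\|z\|$ therefore takes at least $c\,\omega^{-2}$ steps.

*Unequal weights.* The matrix $A_0$ is skew-adjoint for the squared norm $|x|^2+\sum_iu_i^2/w_i$. It has the simple eigenvalues $\pm\mathrm i$ and the four-dimensional kernel $x_3=0$, $\sum_iu_i=0$. On the kernel use the coordinates $\bar x=(x_1,x_2)$ and $\bar u=(u_1,u_2)$. The compression of $dA_\omega/d\omega$ at $\omega=0$ to the kernel is

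$$\bar A(\bar x,\bar u)=(F\bar x+\bar u,\ -Q^{-1}\bar x),$$

$$F=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad Q=\begin{pmatrix}w_1^{-1}+w_3^{-1}&w_3^{-1}\\w_3^{-1}&w_2^{-1}+w_3^{-1}\end{pmatrix}.$$

In the inner product with squared norm $|\bar x|^2+\bar u^{\mathsf T}Q\bar u$, the quadratic form of $\bar A$ is $\bar x^{\mathsf T}F\bar x\ge0$. So its eigenvalues have nonnegative real parts.

Suppose that an eigenvalue $\lambda$ has real part zero. Its eigenvector then satisfies $F\bar x=0$, $\bar u=\lambda\bar x$ and $Q^{-1}\bar x=-\lambda^2\bar x$, with $\bar x\ne0$. Thus $(1,1)$ is an eigenvector of $Q$, which is impossible since $w_1\ne w_2$. All eigenvalues of $\bar A$ therefore have positive real parts.

We now use the perturbation theory of a semisimple eigenvalue [12, Chapter II]. A similarity that tends to the identity splits $A_\omega$ into a block $\omega\bar A+O(\omega^2)$ and a $2\times2$ block that tends to the nonzero block of $A_0$. Hence $\|(I+A_\omega)^{-k}\|\le Ce^{-c\omega k}$ for small $\omega$, and $\kappa(R)\le C/\omega$. $\square$

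**Remark.** The classical error-bound argument shows that a square is the worst that can happen. Let $\mathcal A$ and $\mathcal B$ use weights $w$ and $w'$, and identify points through $\lambda_i=-w_i\mu_i$. By (17), the iteration of the resolvent $J'$ has a halving count $\kappa\le C\kappa_{\mathcal B}$. Its steps do not increase in length, so $\operatorname{dist}'(z,Z)\le2\kappa r'(z)$.

The two norms are equivalent, and by (8) so are $r$ and $r'$. Thus runs of $\mathcal A$ satisfy $\operatorname{dist}(W^k,Z)\le C\kappa\delta_k$, and (12) gives $\kappa_{\mathcal A}\le C\kappa_{\mathcal B}^2$. Here the constant and the change of radius also depend on $\tau$ and on the ratios $w_i/w_i'$.

## 5 Conclusions

On every problem (1) with a KKT point and $\beta\ge L$, a method that uses one gradient and $m+1$ projections per iteration has the same halving count, up to absolute factors in count and radius, as methods that solve their subproblems exactly. A correction step within the admissible class gains at most a constant factor, however its length is chosen. Larger differences can come from the penalties. Their common scale acts at most linearly, while their proportions can square the count.

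The counts compared here are worst cases over starting points; for a single starting point we have only Theorem 3.2. Methods with anchoring, averaging restarts, unbounded steps or changing penalties are not covered. We do not know whether Theorem 3.5 remains true for different penalties.

## References

[1] F. Alvarez and J. Peypouquet, Asymptotic equivalence and Kobayashi-type estimates for nonautonomous monotone operators in Banach spaces. *Discrete Contin. Dyn. Syst.* 25, 1109-1128 (2009).

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, New York, 2011.

[3] J.M. Borwein, G. Li, and M.K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity. arXiv:1510.06823.

[4] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.* 158, 460-479 (2013).

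[5] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes. arXiv:1406.4834.

[6] J. Eckstein and D.P. Bertsekas, On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* 55, 293-318 (1992).

[7] D. Han, D. Sun, and L. Zhang, Linear rate convergence of the alternating direction method of multipliers for convex composite programming. *Math. Oper. Res.* 43, 622-637 (2018).

[8] A. Haraux, Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugal. Math.* 46, 245-258 (1989).

[9] B.S. He, L.Z. Liao, and M.J. Qian, Alternating projection based prediction-correction methods for structured variational inequalities. *J. Comput. Math.* 24 (2006).

[10] X. Jiang, Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035.

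[11] S. Kang, X. Jiang, and H. Yang, Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. arXiv:2503.20142.

[12] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, Berlin, 1976.

[13] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* 27, 640-665 (1975).

[14] H. Lu, An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems. *Math. Program.* 194, 1061-1112 (2022).

[15] R.D.C. Monteiro and B.F. Svaiter, Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers. *SIAM J. Optim.* 23, 475-507 (2013).

[16] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M.I. Jordan, A general analysis of the convergence of ADMM. arXiv:1502.02009.

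[17] R.T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1, 97-116 (1976).

[18] M.V. Solodov and B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7, 323-345 (1999).

[19] B.C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.* 38, 667-681 (2013).

[20] C.H. Ye and X.M. Yuan, A descent method for structured monotone variational inequalities. *Optim. Methods Softw.* 22, 329-338 (2007).

[21] S. Zhang, J. Ang, and J. Sun, An alternating direction method for solving convex nonlinear semidefinite programming problems. Manuscript, April 2011.
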